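# How much degeneracy can the line search exact penalty method with bi-object strategy handle?

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The KKT conclusions for the method hold under the constant rank condition CRSC in place of MFCQ.
- No bound on the penalty parameters and no consistency of the linearized constraints is needed.
- For analytic constraints in slack form, every scale invariant condition that yields these conclusions implies CRSC.
- The method can cycle with unit steps and have no KKT limit point.

**Abstract.** Chen and Dai proved that certain feasible limit points of their line search method with bi-object strategy (LSBO) are KKT points when the Mangasarian–Fromovitz constraint qualification (MFCQ) holds. Under their standing assumptions, we replace MFCQ by the constant rank of the subspace component condition (CRSC), and we prove a converse. Suppose that analytic constraints violate CRSC at a feasible point where the active gradients are nonzero and the linearized cone is not a half-line. (Slack variables always secure the last two properties.) We construct a smooth problem whose constraints near that point are increasing functions of the given ones. From an open set of starting points, LSBO with identity matrices accumulates at that point and has no KKT limit point. In particular, MFCQ cannot be replaced by the constant positive generator condition, cone continuity, quasinormality or a local error bound.

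*MSC:* 65K05, 90C30, 90C46

*Keywords:* Exact penalty methods; Bi-object strategy; Constraint qualifications; Global convergence

## 1. Introduction

In this paper, we ask how far the constraint qualification can be weakened in the convergence theory of a line search method for the problem

$$\min f(x)\quad\text{s.t.}\quad c_i(x)\ge 0,\quad i=1,\dots,m, \tag{1.1}$$

where $f,c_i:\mathbb R^n\to\mathbb R$ are of class $C^2$.

The method is the algorithm LSBO of Chen and Dai [1]. Its direction minimizes a model of the $\ell_1$ penalty function, with the parameter chosen by the steering rules of [2,3]. Its acceptance test does not involve that parameter. A step must either reduce infeasibility, or reduce the objective within a bound on infeasibility, as in the trust funnel method [4].

Degenerate problems are a stated motivation for LSBO. Yet its convergence theorem [1, Theorem 4.8] says nothing about a feasible limit point where MFCQ fails. This excludes, for example, every feasible point of a problem with an equation written as two inequalities. The analyses of related steering and funnel methods in [2,5,6] also rest on MFCQ.

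Many weaker conditions are available. Constant positive linear dependence (CPLD) [7], CRSC and the constant positive generator condition (CPG) [8], and the cone continuity property (CCP) [9] satisfy

$$\text{MFCQ}\Rightarrow\text{CPLD}\Rightarrow\text{CRSC}\Rightarrow\text{CPG}\Rightarrow\text{CCP}.$$

For sequential quadratic programming (SQP), a limit point satisfying CPLD or CPG is known to be a KKT point, provided that the subproblems are consistent and the directions tend to zero along the subsequence [7,8]. This leaves open whether an actual run has those properties. Weakest constraint qualifications have been found for several sequential optimality conditions [9,10]. Those results concern all sequences obeying a limiting relation, rather than the sequences that an algorithm generates. Individual examples in which linearized constraints mislead Newton-type methods appear in [11–13].

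We show that the threshold for LSBO is CRSC. Sufficiency holds under the assumptions of [1], although the required penalty parameter can be unbounded near a CRSC point.

For necessity, observe that every condition in the chain above is *scale invariant*: it is unchanged when $c_i$ is replaced by $\varphi_i\circ c_i$, with $\varphi_i(0)=0$ and $\varphi_i'>0$. We take any analytic system violating CRSC, with nonzero active gradients and a linearized cone that is not a half-line. We rescale it in this way near the point, extend it, and supply an objective on which LSBO with identity matrices fails. On this class of systems, CRSC is therefore the weakest scale invariant condition for the convergence theorem. We know of no earlier characterization of CRSC by the limit points of an SQP method.

Section 2 recalls the algorithm. Section 3 proves convergence under CRSC, and Section 4 proves the converse. Section 5 gives examples.

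## 2. Description of the algorithm

Write $[a]^-=\max\{0,-a\}$ and

$$v(x)=\sum_i[c_i(x)]^-,\qquad m_x(d)=\sum_i[c_i(x)+\nabla c_i(x)^Td]^-.$$

At an iterate $x_k$, put $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $v_k=v(x_k)$ and $m_k=m_{x_k}$. Let $d_k(\sigma)$ minimize

$$q_k(d,\sigma)=g_k^Td+\tfrac12d^TB_kd+\sigma m_k(d),$$

and let $m_k^\Delta=\min\{m_k(d):\|d\|_\infty\le\Delta_k\}$. We write $V_k$ for the bound called $v_k^{\max}$ in [1], and set the stopping tolerance to zero.

**Algorithm LSBO** (condensed from [1]).

**Step 0.** Fix $\delta>0$, $s_v>1$ and $\delta_1,\delta_2,\eta_f,\eta_v,\beta,\beta_1,\beta_2\in(0,1)$. Fix $0<\sigma_{\min}\le\sigma_{\max}$, $0<\Delta_{\min}\le\Delta_{\max}$ and $V_0>0$. Choose $x_0$ with $v_0\le V_0$.

**Step 1.** Choose $B_k$, $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and $\Delta_k\in[\Delta_{\min},\Delta_{\max}]$. Stop if $d_k(\sigma_k)=0$ and $v_k=0$, or if $m_k^\Delta=v_k>0$.

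**Step 2.** Raise the penalty parameter, if necessary, to a value $\sigma_+\ge\sigma_k$ for which $d_k=d_k(\sigma_+)$ satisfies

$$m_k(d_k)=0\quad\text{if }m_k^\Delta=0, \tag{2.1}$$

$$v_k-m_k(d_k)\ge\delta_1(v_k-m_k^\Delta), \tag{2.2}$$

$$q_k(0,\sigma_+)-q_k(d_k,\sigma_+)\ge\delta_2\sigma_+(v_k-m_k^\Delta). \tag{2.3}$$

**Step 3.** Consider the tests

$$v(x_k+\alpha d_k)\le V_k, \tag{2.4}$$

$$-\alpha g_k^Td_k>\delta v_k^{s_v}, \tag{2.5}$$

$$f(x_k+\alpha d_k)\le f_k+\eta_f\alpha g_k^Td_k, \tag{2.6}$$

$$v_k-v(x_k+\alpha d_k)\ge\eta_v\alpha\,(v_k-m_k(d_k)). \tag{2.7}$$

Let $\alpha_k$ be the first of $1,\beta,\beta^2,\dots$ for which either (2.4)–(2.6) hold (*f-type*), or (2.4) and (2.7) hold and (2.5) fails (*c-type*). Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** After an f-type iteration, set $V_{k+1}=V_k$. After a c-type iteration, set

$$V_{k+1}=\max\{\beta_1V_k,\ v_{k+1}+\beta_2(v_k-v_{k+1})\}. \tag{2.8}$$

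Increase $k$ and return to Step 1.

We keep the hypotheses of [1].

**Assumption A.** The functions $f,c_i$ are $C^2$, the iterates are bounded, and the symmetric matrices $B_k$ have eigenvalues in a fixed interval $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$.

By [1, Lemmas 3.1, 3.3 and 3.4], the algorithm is well defined, $V_k$ is positive and nonincreasing, and $v_k\le V_k$. Let $\mathcal C$ be the set of c-type iterations. These are exactly the iterations at which $V_k$ changes.

**Definition 2.1.** A *principal limit point* of an infinite run is a feasible limit point of $\{x_k\}$ if $\mathcal C$ is finite, and a feasible limit point of $\{x_k\}_{k\in\mathcal C}$ otherwise.

Parts (a) and (c) of [1, Theorem 4.8] state that a principal limit point satisfying MFCQ is a KKT point. Part (b), on infeasible limit points, plays no role here.

For a feasible point $x^*$ with active set $\mathcal A$, define

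$$L=\{s:\nabla c_i(x^*)^Ts\ge0,\ i\in\mathcal A\},\qquad L^*=\{g:g^Ts\ge0\ \text{for all }s\in L\},$$

$$J=\{j\in\mathcal A:\nabla c_j(x^*)^Ts=0\ \text{for all }s\in L\},\qquad N=\{s:\nabla c_j(x^*)^Ts=0,\ j\in J\}.$$

By Farkas' lemma, $x^*$ is a KKT point if and only if $\nabla f(x^*)\in L^*$. MFCQ means that $J$ is empty.

**Definition 2.2** ([8]; see also [14]). CRSC holds at $x^*$ if $\{\nabla c_j(x)\}_{j\in J}$ has constant rank for $x$ near $x^*$.

Choose $J_0\subseteq J$ indexing a basis of the span of $\{\nabla c_j(x^*)\}_{j\in J}$. Let $G(x)$ be the Jacobian of $(c_j)_{j\in J_0}$. Near $x^*$, put

$$G^+=G^T(GG^T)^{-1},\qquad \Pi=I-G^+G,$$

with $\Pi=I$ if $J_0$ is empty. Thus $\Pi(x^*)$ is the orthogonal projector onto $N$. Finally, let

$$\Lambda=\Big\{\lambda\in\mathbb R^J:\sum_{j\in J}\lambda_j\nabla c_j(x^*)=0\Big\}.$$

The following facts are standard.

**Lemma 2.3.** *The set $L^\circ=\{s\in N:\nabla c_i(x^*)^Ts>0,\ i\in\mathcal A\setminus J\}$ is a nonempty subset of $L$ and is open in $N$. In particular, $L$ spans $N$. If $J\ne\emptyset$, then $\Lambda$ contains a vector with positive entries.*

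**Proof.** For each $i\in\mathcal A\setminus J$, some element of $L$ has a positive product with $\nabla c_i(x^*)$. The sum $\bar s$ of these elements lies in $L^\circ$. Openness and the inclusions $L^\circ\subseteq L\subseteq N$ are clear.

For $j\in J$, the vector $-\nabla c_j(x^*)$ lies in $L^*$, so it is a nonnegative combination of active gradients. Multiplying by $\bar s$ shows that only indices in $J$ occur. Summing these relations over $j\in J$ gives the positive vector. □

## 3. Global convergence under CRSC

Near a CRSC point the linearized constraints may be inconsistent. We therefore compare $d_k$ with global minimizers of $m_k$, instead of with its zeros.

**Lemma 3.1.** *Let CRSC hold at $x^*$.*

(a) *For $x$ near $x^*$, the function $m_x$ has a global minimizer $\tilde d(x)$ with $\|\tilde d(x)\|=O(v(x))$ and $m_x(\tilde d(x))\le v(x)/2$.*

(b) *If $s\in N$ and $c_i(x^*)+\nabla c_i(x^*)^Ts>0$ for all $i\notin J$, then $m_x$ has global minimizers that tend to $s$ as $x\to x^*$.*

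**Proof.** Put $y=(c_j(x))_{j\in J_0}$. By the constant rank theorem, $c_j(x)=\Psi_j(y)$ near $x^*$ for $j\in J$, where $\Psi_j$ is $C^1$ and $\Psi_j(0)=0$. The terms of $m_x(d)$ indexed by $J$ sum to $h_y(G(x)d)$, where

$$h_y(z)=\sum_{j\in J}[\Psi_j(y)+\nabla\Psi_j(y)^Tz]^-.$$

If $J_0$ is empty, these terms vanish identically, and $y$ and $z$ are omitted below.

The positive vector $\lambda$ of Lemma 2.3 satisfies $\sum_j\lambda_j\nabla\Psi_j(0)=0$. Hence $h_0(z)=0$ forces $\nabla\Psi_j(0)^Tz=0$ for all $j\in J$. For $j\in J_0$ these products are the coordinates of $z$, so $z=0$. By homogeneity, $h_0(z)\ge2\kappa\|z\|$ for some $\kappa>0$. For small $y$ and all $z$, it follows that

$$h_y(z)\ge\kappa\|z\|-O(\|y\|),\qquad \kappa\|y\|\le h_y(0)\le v(x),\qquad h_y(-y)=o(\|y\|).$$

Thus $h_y$ has a minimizer $z(y)=O(v(x))$, and its minimum is at most $v(x)/2$. For every $s$, the vector

$$d=G^+(x)z(y)+\Pi(x)s$$

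minimizes the part of $m_x$ indexed by $J$. It minimizes $m_x$ whenever it also satisfies the linearized constraints with $i\notin J$.

For $s$ as in (b), we have $d\to s$, so those constraints hold near $x^*$. This proves (b).

For (a), take $s=K_1v(x)\bar s$ with $\bar s\in L^\circ$. For $i\in\mathcal A\setminus J$,

$$c_i(x)+\nabla c_i(x)^Td\ge v(x)\big(K_1\nabla c_i(x)^T\Pi(x)\bar s-K_2\big),$$

where $K_2$ does not depend on $K_1$. If $K_1$ is large, this is nonnegative near $x^*$. The linearizations of the inactive constraints hold because $d\to0$. □

**Lemma 3.2.** *Let Assumption A hold, and let CRSC hold at $x^*$. There is $K>0$ such that every iterate sufficiently near $x^*$ satisfies*

$$v_k-m_k(d_k)\ge\tfrac12\delta_1v_k,\qquad \|d_k\|\le K, \tag{3.1}$$

$$g_k^Td_k+\tfrac12\mu_{\min}\|d_k\|^2\le Kv_k. \tag{3.2}$$

*If $x^*$ is not a KKT point, then there is also $b>0$ such that, near $x^*$,*

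$$g_k^Td_k\le-b. \tag{3.3}$$

**Proof.** Near $x^*$ we have $\|\tilde d(x_k)\|_\infty\le\Delta_{\min}$. Hence $m_k^\Delta\le v_k/2$, and (2.2) gives the first inequality in (3.1).

Let $d'$ be any global minimizer of $m_k$. Since $q_k(d_k,\sigma_+)\le q_k(d',\sigma_+)$ and $m_k(d_k)\ge m_k(d')$,

$$g_k^Td_k+\tfrac12\mu_{\min}\|d_k\|^2\le g_k^Td'+\tfrac12\mu_{\max}\|d'\|^2. \tag{3.4}$$

This holds whatever the size of $\sigma_+$. Taking $d'=\tilde d(x_k)$ gives (3.2), and hence a bound on $\|d_k\|$.

If $x^*$ is not a KKT point, some $s\in L$ has $\nabla f(x^*)^Ts<0$. Add a small element of $L^\circ$ and shorten the result. Then $s$ meets the hypothesis of Lemma 3.1(b), and $\nabla f(x^*)^Ts+\frac12\mu_{\max}\|s\|^2<0$. Applying (3.4) with $d'\to s$ gives (3.3). □

The next lemma follows the line search argument of [1, Lemma 4.7].

**Lemma 3.3.** *Let Assumption A hold. Suppose that (3.1) and (3.3) hold for all iterates near a feasible point $x^*$. Then every iteration starting in some neighborhood $U$ of $x^*$ is f-type, and $x^*$ is not a principal limit point.*

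**Proof.** Taylor's theorem and the convexity of $m_k$ give $M>0$ such that, for $0<\alpha\le1$,

$$v(x_k+\alpha d_k)\le(1-\tfrac12\delta_1\alpha)V_k+M\alpha^2,\qquad f(x_k+\alpha d_k)\le f_k+\alpha g_k^Td_k+M\alpha^2.$$

So (2.4) and (2.6) hold for

$$\alpha\le\hat\alpha_k:=\min\{1,\ (1-\eta_f)b/M,\ \delta_1V_k/(2M)\}.$$

Since $V_k\ge v_k$, $V_k>0$ and $s_v>1$, we have $\beta\hat\alpha_kb>\delta v_k^{s_v}$ when $x_k$ lies in a small neighborhood $U$ of $x^*$. Every trial value $\alpha\ge\beta\hat\alpha_k$ then satisfies (2.5). The iteration is therefore f-type, with $\alpha_k\ge\beta\hat\alpha_k$. In particular, $x^*$ is not a limit point of $\{x_k\}_{k\in\mathcal C}$.

If $\mathcal C$ is finite, then eventually $V_k$ is constant and $f_k$ decreases. Each later visit to $U$ lowers $f$ by a fixed positive amount. As $f_k$ is bounded, there are finitely many visits. □

We can now strengthen [1, Theorem 4.8].

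**Theorem 3.4.** *Let LSBO generate an infinite sequence under Assumption A.*

(a) *Every principal limit point satisfying CRSC is a KKT point.*

(b) *Suppose that $V_k\to0$ and that CRSC holds at every principal limit point. Then every limit point of the whole sequence $\{x_k\}$ that satisfies CRSC is a KKT point.*

**Proof.** Part (a) follows from Lemmas 3.2 and 3.3.

In (b), all limit points are feasible. By compactness, (3.1) and (3.2) hold with one constant $K$ for all large $k\in\mathcal C$, and we may assume $v_k\le1$. For these $k$, the failure of (2.5) and inequality (3.2) give

$$\tfrac12\mu_{\min}\alpha_k\|d_k\|^2\le\alpha_kKv_k+\delta v_k^{s_v}\le(K+\delta)v_k.$$

Therefore

$$f_{k+1}-f_k\le\alpha_kKv_k+O(\alpha_k^2\|d_k\|^2)\le K'\alpha_kv_k$$

for a constant $K'$. On the other hand, with $\gamma=\min\{1-\beta_1,1-\beta_2\}$, relations (2.7), (2.8) and (3.1) give

$$V_k-V_{k+1}\ge\gamma(v_k-v_{k+1})\ge\tfrac12\gamma\eta_v\delta_1\alpha_kv_k.$$

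Hence, for a large constant $\rho$, the bounded sequence $f_k+\rho V_k$ is eventually nonincreasing. By (2.6),

$$\sum_{k\notin\mathcal C}\alpha_k|g_k^Td_k|<\infty.$$

Suppose that a limit point $x^*$ satisfies CRSC and is not a KKT point. Iterations starting in the neighborhood $U$ of Lemma 3.3 are f-type and satisfy (3.1) and (3.3). Their step lengths $\alpha_k\|d_k\|$ therefore have a finite sum. Since $x^*$ is a limit point, all late iterates lie in $U$. Then $\mathcal C$ is finite, which contradicts $V_k\to0$. □

## 4. Necessity of CRSC

**Definition 4.1.** A $C^2$ system $\tilde c$ on $\mathbb R^n$ is a *rescaling of $c$ at $x^*$* if $\tilde c_i=\varphi_i\circ c_i$ near $x^*$, where $\varphi_i\in C^2(\mathbb R)$, $\varphi_i(0)=0$ and $\varphi_i'>0$. A condition on the constraints at $x^*$ is *scale invariant* if it passes to every rescaling.

Near $x^*$, a rescaling preserves the sign of each constraint and the direction of each gradient. It therefore preserves the local feasible set, $L$, $J$, CRSC and the KKT property. As constraint qualifications are local, nothing is required of $\tilde c$ away from $x^*$.

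In the next three lemmas, $x^*=0$, the $c_i$ are analytic near $0$, and $\nabla c_i(0)\ne0$ for $i\in\mathcal A$. For $\lambda\in\Lambda$, put $H_\lambda=\sum_{j\in J}\lambda_j\nabla^2c_j(0)$.

We first show that a jump in rank creates a spurious normal vector along a line.

**Lemma 4.2.** *Suppose that CRSC fails at $0$. There are a unit vector $u$ and a curve $w(t)$, analytic at $t=0$, with the following properties:*

- *$a_i:=\nabla c_i(0)^Tu\ne0$ for all $i\in\mathcal A$, and $\Pi(0)u\ne0$;*
- *$w(0)\in N\setminus\{0\}$;*
- *for small $t>0$, $w(t)$ is a nonnegative combination of $\nabla c_j(tu)$, $j\in J$.*

*Moreover, they can be chosen so that one of the following holds:*

(I) *$w(0)\notin L^*$;*

(II) *$w(0)\in L^*$, and $\Pi(0)H_\lambda=0$ for all $\lambda\in\Lambda$.*

**Proof.** For $\lambda\in\Lambda$, define the analytic map

$$R_\lambda(x)=\Pi(x)\sum_{j\in J}\lambda_j\nabla c_j(x)=\Pi(0)H_\lambda x+O(\|x\|^2).$$

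Since CRSC fails, the rank exceeds $|J_0|$ at points arbitrarily near $0$. So $\Pi\nabla c_j\not\equiv0$ near $0$ for some $j\in J\setminus J_0$, and $N\ne\{0\}$. This map equals $R_\lambda$ for the vector $\lambda\in\Lambda$ supported on $J_0\cup\{j\}$ with $\lambda_j=1$.

The positive vectors form a nonempty open subset of $\Lambda$, so they span it. Hence $R_\lambda\not\equiv0$ for some positive $\lambda$. Among these, fix one whose order of vanishing $\ell\ge1$ at $0$ is least. Let $P$ be the homogeneous part of $R_\lambda$ of degree $\ell$.

Choose a unit vector $u$ with $P(u)\ne0$, $\Pi(0)u\ne0$ and all $a_i\ne0$. This is possible because only finitely many proper algebraic cones are excluded. Set

$$w(t)=t^{-\ell}R_\lambda(tu).$$

This curve is analytic and $w(0)=P(u)\neq0$. Since $\Pi(tu)w(t)=w(t)$, we have $w(0)\in N$. Also,

$$R_\lambda(x)=\sum_{j\in J}\lambda_j\nabla c_j(x)-G(x)^T\xi(x),\qquad \xi=(GG^T)^{-1}G\sum_{j\in J}\lambda_j\nabla c_j,$$

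and $\xi(0)=0$. Thus all coefficients of $w(t)$ are positive for small $t>0$.

If $\ell=1$, replacing $u$ by $-u$ changes the sign of $w(0)$. Since $L$ spans $N$, the vectors $\pm w(0)$ cannot both lie in $L^*$, so (I) can be arranged. If $\ell\ge2$, minimality gives $\Pi(0)H_\nu=0$ for every positive $\nu\in\Lambda$, and hence for every $\nu\in\Lambda$. Then (I) or (II) holds. □

The next lemma is the main tool. It uses a rescaling to prescribe the SQP direction along the line.

**Lemma 4.3.** *Let $u$ be as above, let $T\subseteq\mathcal A$, and let $d(t)$ and $w(t)$ be analytic at $0$. Suppose that*

1. *$-\nabla c_i(tu)^Td(t)=a_it+O(t^2)$ for $i\in T$;*
2. *$c_i(0)+\nabla c_i(0)^Td(0)>0$ for $i\notin T$, and $\|d(0)\|_\infty<\Delta_{\min}$;*
3. *for small $t>0$, $w(t)$ is a nonnegative combination of $\nabla c_i(tu)$, $i\in T$.*

*Then there are $C^\infty$ functions $\varphi_i$ as in Definition 4.1, with $\varphi_i'(0)=1$, and a function $F$, analytic near $0$, such that*

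$$F(0)=0,\qquad \nabla F(tu)=w(t)-d(t).$$

*For the objective $F$ and the constraints $\varphi_i\circ c_i$, the direction of LSBO at $tu$ with $B_k=I$ is $d(t)$ for all small $t>0$.*

**Proof.** For $i\notin T$, let $\varphi_i$ be the identity. For $i\in T$, the function $t\mapsto c_i(tu)=a_it+O(t^2)$ has an analytic local inverse. Hence

$$\psi_i(c_i(tu))=-\nabla c_i(tu)^Td(t)$$

defines an analytic function with $\psi_i(y)=y+O(y^2)$. Near $0$, put

$$\varphi_i(y)=y\exp\int_0^y\Big(\frac1{\psi_i(r)}-\frac1r\Big)\,dr.$$

The integrand is analytic, $\varphi_i'(0)=1$, and $\varphi_i=\psi_i\varphi_i'$. Extend $\varphi_i$ from a smaller interval to a $C^\infty$ function on $\mathbb R$ with positive derivative.

At $tu$, the linearization of $\varphi_i\circ c_i\ge0$ becomes, after division by $\varphi_i'$,

$$\nabla c_i(tu)^T(d-d(t))\ge0,\qquad i\in T.$$

So $d(t)$ satisfies these constraints with equality. By hypothesis 2, it satisfies the others strictly.

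Put $g(t)=w(t)-d(t)$. For $z\perp u$, define

$$F(tu+z)=\int_0^tg(r)^Tu\,dr+g(t)^Tz.$$

Then $\nabla F(tu)=g(t)$. Since $g(t)+d(t)=w(t)$, hypothesis 3 shows that $d(t)$ is the unique minimizer of $g(t)^Td+\frac12\|d\|^2$ subject to the linearized constraints.

Finally, $\|d(t)\|_\infty<\Delta_{\min}$ gives $m_k^\Delta=0$, so (2.1) forces $m_k(d_k)=0$. A minimizer of $q_k(\cdot,\sigma_+)$ with this property solves the same quadratic program. Hence $d_k=d(t)$. □

We next extend the local data so that an open set is mapped onto the line.

**Lemma 4.4.** *Let $p\ne0$ and $\tau(x)=u^T(x-p)$. There is a $C^\infty$ problem on $\mathbb R^n$ that agrees near $0$ with the data of Lemma 4.3 and has the following properties.*

(a) *The point $p$ is strictly feasible and is not a KKT point.*

(b) *If $x_k$ is near $p$, $B_k=I$ and $v(\tau(x_k)^2u)\le V_k$, then the iteration is f-type, $\alpha_k=1$, and $x_{k+1}=\tau(x_k)^2u$.*

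**Proof.** Take smooth cutoff functions $\chi_0$ and $\chi_p$ with small disjoint supports, equal to one near $0$ and near $p$ respectively. Set

$$\tilde c_i=\chi_0\,(\varphi_i\circ c_i)+1-\chi_0,$$

$$f=\chi_0F+\chi_p\Big(\tfrac12\|x\|^2+\tfrac12\|p\|^2-\tfrac13\tau(x)^3\Big).$$

Near $p$, all constraints equal one and $\nabla f(x)=x-\tau(x)^2u$. In particular $\nabla f(p)=p\ne0$, which proves (a).

For $x_k$ near $p$, we have $m_k\equiv0$ and $d_k=\tau(x_k)^2u-x_k$. As $x_k\to p$, both $g_k^Td_k$ and $f(x_k+d_k)-f_k$ tend to $-\|p\|^2$. Since $v_k=0$ and $\eta_f<1$, tests (2.5) and (2.6) hold at $\alpha=1$. Test (2.4) holds by hypothesis. □

We are ready for the main result.

**Theorem 4.5.** *Let the $c_i$ be analytic near a feasible point $x^*$. Suppose that the active gradients at $x^*$ are nonzero and that $L$ is not a half-line. Fix the constants in Step 0. The following statements are equivalent.*

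(a) *CRSC holds at $x^*$.*

(b) *For every rescaling of $c$ at $x^*$ and every objective, if $x^*$ is a principal limit point of a run of LSBO satisfying Assumption A, then $x^*$ is a KKT point.*

*If (a) fails, there are a $C^\infty$ rescaling, a $C^\infty$ objective and a nonempty open set of strictly feasible starting points with the following property. For all admissible penalty parameters and radii, LSBO with $B_k=I$ takes only unit steps, has bounded iterates, has $x^*$ as a principal limit point, and has no KKT limit point.*

**Proof.** CRSC is scale invariant, so Theorem 3.4 shows that (a) implies (b).

Suppose that (a) fails. Translate $x^*$ to $0$ and take $u$ and $w$ from Lemma 4.2. For any rescaling with $\varphi_i'(0)=1$ and small $t>0$,

$$v(tu)=\kappa t+O(t^2),\qquad \kappa=\sum_{i\in\mathcal A}[a_i]^->0. \tag{4.1}$$

Here $\kappa>0$ because $\sum_{j\in J}\lambda_ja_j=0$ for a positive $\lambda$, while no $a_j$ vanishes.

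In each case below we apply Lemmas 4.3 and 4.4. We start at any $x_0$ sufficiently near $p$ with $\tau(x_0)\ne0$. Such points form a nonempty open set. By Lemma 4.4, $x_1=t_0u$, where $t_0=\tau(x_0)^2>0$ is as small as we need.

*Case (I): convergence to a non-KKT point.* If $w(0)^Tu=0$, add $\nabla c_j(tu)$ to $w(t)$ for one $j\in J$. This does not change the products of $w(0)$ with elements of $L$. We may therefore assume that $w(0)^Tu\ne0$ and $w(0)\notin L^*$.

Apply Lemma 4.3 with $T=\mathcal A$ and $d(t)=(t^2-t)u$, and Lemma 4.4 with $p=u$. Since $\nabla f(0)=w(0)$, the origin is not a KKT point.

At $x_k=tu$, the unit step leads to $t^2u$. By (4.1), $v(t^2u)\le(1-\eta_v)v(tu)$ for small $t$, so (2.4) and (2.7) hold. Moreover,

$$g_k^Td_k=-t\,w(0)^Tu+O(t^2),\qquad f(t^2u)-f(tu)=g_k^Td_k+O(t^2).$$

Thus, for small $t$, (2.6) holds whenever $g_k^Td_k<0$. The unit step is accepted whether or not (2.5) holds. The iterates converge quadratically to $0$, which is their principal limit point.

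*Case (II): a cycle.* The cone $L$ is not a subspace, since otherwise $L=N$ and $L^*\cap N=\{0\}$. It is not a half-line either, so $\dim N\ge2$.

Choose $p\in L^\circ$ linearly independent of $w(0)$, and so short that

$$\|p\|_\infty<\Delta_{\min},\qquad c_i(0)+\nabla c_i(0)^Tp>0\quad(i\notin J).$$

The linear form $s\mapsto w(0)^Ts$ is nonzero on $N$ and nonnegative near $p$ in $N$. Hence $w(0)^Tp>0$.

For $\omega_0=\|p\|^2/(w(0)^Tp)$, the vector $g^0=\omega_0w(0)-p\in N$ is nonzero and orthogonal to $p$. It has a negative product with $p-\varepsilon g^0$, which lies in $L$ for small $\varepsilon>0$. So $g^0\notin L^*$. As $L^*$ is closed, we can fix $\omega>\omega_0$ such that

$$g^*:=\omega w(0)-p\notin L^*,\qquad (g^*)^Tp>0. \tag{4.2}$$

Next consider the linear system

$$\nabla c_j(0)^Te=-u^T\nabla^2c_j(0)\,p,\qquad j\in J. \tag{4.3}$$

Its right-hand side is orthogonal to $\Lambda$, because $u^TH_\lambda p=p^T\Pi(0)H_\lambda u=0$. So it has a solution $e$. Adding a multiple of $\Pi(0)u$, we may arrange that $u^Te=1$.

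Set $d(t)=p+t(e-u)$. By (4.3),

$$\nabla c_j(tu)^Td(t)=-a_jt+O(t^2),\qquad j\in J.$$

Apply Lemma 4.3 with $T=J$, this $d(t)$, and the curve $\omega w(t)$. Then apply Lemma 4.4 with the same $p$. We have $\nabla f(0)=g^*$, so neither $0$ nor $p$ is a KKT point.

Let $x_k=tu$ with $t>0$ small. By (4.2), $g_k^Td_k>0$, so (2.5) fails. The point $x_k+d_k=p+te$ is feasible, so the unit step is accepted as a c-type step. By (2.8) and (4.1),

$$V_{k+1}=\max\{\beta_1V_k,\ \beta_2v(tu)\}\ge v(t^2u).$$

Since $\tau(p+te)=t$, Lemma 4.4 gives $x_{k+2}=t^2u$. The run therefore continues as

$$t_0u,\quad p+t_0e,\quad t_0^2u,\quad p+t_0^2e,\quad t_0^4u,\quad\dots$$

Its limit points are $0$ and $p$. The iterates at which c-type steps start tend to $0$, so $0$ is the principal limit point, and $V_k\to0$. □

**Remark 4.6.** The hypotheses on the gradients and on $L$ always hold in slack form. Replace each active constraint by $c_i(x)-\zeta_i\ge0$ and $\zeta_i\ge0$, and consider the point $(x^*,0)$. All active gradients are then nonzero. The linearized cone is a subspace if $J=\mathcal A$, and has dimension at least two otherwise. The new set $J$ consists of both constraints for each $j\in J$, and its gradients have rank $|J|+\operatorname{rank}\{\nabla c_j(x)\}_{j\in J}$. So CRSC is unaffected.

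## 5. Examples

We first apply Theorem 4.5 to three standard conditions.

- CPG [8] holds if, for some choice of $J_0$ and all $x$ near $x^*$, every $\nabla c_i(x)$ with $i\in\mathcal A$ lies in the cone generated by $\pm\nabla c_j(x)$, $j\in J_0$, and $\nabla c_j(x)$, $j\in\mathcal A\setminus J$.
- Quasinormality [15] holds if there is no nonzero $\lambda\ge0$ with $\sum_{i\in\mathcal A}\lambda_i\nabla c_i(x^*)=0$ for which the constraints with $\lambda_i>0$ are simultaneously violated at points arbitrarily near $x^*$.
- The local error bound holds if the distance to the feasible set is $O(v(x))$ near $x^*$.

All three are scale invariant. CPG implies CCP [9], and the error bound implies the Abadie and Guignard conditions.

**Corollary 5.1.** *Theorem 4.8(c) of [1] becomes false if MFCQ is replaced by the conjunction of CPG, quasinormality and the local error bound. It also becomes false if MFCQ is kept but $\{x_k\}_{k\in\mathcal C}$ is replaced by the whole sequence.*

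**Proof.** For $x=(y,z,z')\in\mathbb R^3$, consider at the origin

$$c_1=y,\qquad c_2=-y+y^2z,\qquad c_3=z. \tag{5.1}$$

Here $J=\{1,2\}$ and $L$ is a half-plane. Since $\nabla c_2=(-1+2yz,\ y^2,\ 0)^T$, CRSC fails.

All three gradients lie in the cone generated by $\pm\nabla c_1$ and $\nabla c_3$, which is $L^*$. So CPG holds. Near the origin, $c_1$ and $c_2=-y(1-yz)$ are never both negative, which gives quasinormality. The inequality $v\ge|y|/2+[z]^-$ gives the error bound. Theorem 4.5 now proves the first claim.

Because all gradients lie in $L^*$, the construction falls under Case (II). Then $V_k\to0$, and $p$ is a non-KKT limit point with no active constraint. This proves the second claim. □

The mechanism can be seen directly in (5.1). Replace $c_2$ by $c_2+\theta c_2^2$ with $\theta>0$. At $(t,0,0)$ with small $t>0$, the first two linearized constraints imply

$$d_z\ge\frac{\theta}{1-2\theta t}.$$

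However close the iterate is to the feasible set, the linearization demands a step of length at least $\theta$. This is why the SQP result under CPG in [8], which assumes vanishing directions, does not apply.

For quasinormality and the error bound, no change of matrices or acceptance test can help while rule (2.1) is kept. The next example is a trapping argument in the spirit of [13].

**Proposition 5.2.** *Let $h(y)=\exp(y/\Delta_{\min})-1$, and consider*

$$\min\ \tfrac12(z-1)^2\quad\text{s.t.}\quad h(y)\ge0,\quad -e^zh(y)\ge0.$$

*Quasinormality and the local error bound hold at every feasible point. No iteration $x_{k+1}=x_k+\alpha_kd_k$ with $0\le\alpha_k\le1$ that obeys (2.1) has a KKT limit point, if it starts with $y_0>0$ and $z_0<1$.*

**Proof.** The feasible set is the line $y=0$, and the only KKT point is $(0,1)$. The constraints are never both violated, and $v$ is locally comparable to $|y|$. This gives the two constraint qualifications.

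For $y>0$, we have $0<h(y)/h'(y)<\min\{y,\Delta_{\min}\}$. The linearized constraints read

$$0\le h(y)+h'(y)d_y\le-h(y)\,d_z.$$

They are satisfied by $(-h/h',0)$, so (2.1) forces $d_k$ to satisfy them. Hence $d_y>-y$ and $d_z\le0$. By induction, $y_k>0$ and $z_k\le z_0<1$ for all $k$. □

**Example 5.3** (CRSC does not bound the penalty parameter). Take $f=-z$ and

$$c=\big(y,\ -y(1+z),\ z-y^2,\ -z-y^2\big).$$

At the origin, $J$ contains all four indices and the gradients span $\mathbb R^2$, so CRSC holds. At $(t,0)$, with small $t>0$ and $B_k=I$, the SQP direction is $(-t,0)$. Its unique multiplier vector is $(1/t-t,\ 1/t,\ 0,\ 0)$. Rule (2.1) therefore requires $\sigma_+\ge1/t$. Theorem 3.4 covers such points because $\sigma_+$ enters neither (3.4) nor the acceptance tests.

**Example 5.4** (the rescaling in Theorem 4.5 cannot be omitted). Suppose that the $c_i$ are concave near $x^*$. Then $m_x(x'-x)=0$ whenever $x$ and $x'$ are near $x^*$ and $x'$ is feasible. Taking $x'=x^*$ and using (2.1) gives $m_k(d_k)=0$ near $x^*$.

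If $\nabla f(x^*)^T(x'-x^*)<0$ for such an $x'$, apply (3.4) with $d'=x^*+\varepsilon(x'-x^*)-x_k$ and a small fixed $\varepsilon>0$. This yields (3.1) and (3.3). By Lemma 3.3, $x^*$ is not a principal limit point.

Now take $c=(y,\ -y-y^2/(1+z))$ near the origin. These constraints are concave there, and the feasible set is locally the $z$-axis. So the origin is a KKT point whenever it is a principal limit point, although CRSC fails. By Theorem 4.5, some rescaling destroys this property.

## 6. Conclusion

Under the assumptions of [1], the KKT conclusions for LSBO hold with CRSC in place of MFCQ. For analytic constraints with nonzero active gradients and a linearized cone that is not a half-line, every scale invariant condition giving those conclusions implies CRSC. When CRSC fails on such a system, a suitable rescaling and objective make the method converge to a non-KKT point or cycle between two of them.

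The counterexamples rely on enforcing (2.1) exactly, as the algorithm and its theory do. The code described in [1] applies a tolerance of $10^{-6}$ to $m_k$, and our results do not cover that variant. We also leave open whether Theorem 4.5 extends to constraints that are only $C^2$.
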